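\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\loss}{\operatorname{Loss}}
\newcommand{\lca}{\operatorname{lca}}
\newcommand{\poly}{\operatorname{poly}}

\title{Tight Optimality Intervals for Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{meila20} uses a Linear Program to bound the distance from a given hierarchical clustering to every other one of equal or lower Dasgupta cost. We show that this bound is always a constant fraction of the largest possible distance when the top split is balanced. We replace it by a bound that holds just as generally and is tight for all data and all trees, up to a factor $1+\eta$ and an entrywise perturbation of the similarities by $\eta$. For fixed $\eta$ it is computable in polynomial time.
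\end{abstract}

\section{Introduction}
The loss of \citet{dasgupta} turns hierarchical clustering into an optimization problem. The problem is NP-hard, and its convex relaxations \citep{roy,charikar} give approximations to the optimal loss. A user who holds a tree also wants to know whether a very different tree fits the data equally well. The {\em Sublevel Set (SS)} method \citep{meila18} addresses this question with an {\em optimality interval (OI)}: a radius $\epsilon$ such that all clusterings at least as good as the given one lie within distance $\epsilon$ of it. \citet{meila20} obtained an OI for trees from the Linear Program (LP) of \citet{roy}.

That guarantee is one-sided. A large $\epsilon$ may mean that the tree is unstable, or only that the relaxation is loose. For flat clusterings too, \citet{meilazhang} leave open whether every stable case can be certified. This paper gives a two-sided guarantee for trees.

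\begin{theorem}[Informal Tight Stability Theorem]
For any data and any tree, one can compute an OI $\epsilon$ together with a second tree, at distance nearly $\epsilon$, which is at least as good as the first after a slight perturbation of the data.
\end{theorem}

The main result is Theorem~\ref{thm:main} in Section~\ref{sec:ss}. It has the same hypotheses and the same distance as the theorem of \citet{meila20}. Theorem~\ref{thm:fine} improves the dependence on the size of the perturbation by one exponential, for trees that have first been improved by local search. This is enough to certify $\epsilon=0$ in quasi-polynomial time on data where the LP returns about $n^3/8$.

The closest earlier techniques are the additive approximation schemes for dense problems \citep{frieze}, carried over to trees by \citet{jiang} and to hierarchical clustering by \citet{vainstein}. Their errors are proportional to $n^3$, whereas we need errors proportional to the unknown radius. Two structural results close this gap. Every tree has a distant competitor of nearly the same loss (Proposition~\ref{prop:rival}), and a locally optimal tree can be beaten only by a small multiple of the distance travelled (Proposition~\ref{prop:local}). The proof of the latter combines single moves, random cuts and additive approximation, a plan due to \citet{kenyon} for rankings; see also \citet{karpinski}. Stating guarantees through perturbed inputs follows \citet{bilu} and \citet{makarychev}, whose perturbations are multiplicative.

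\section{Preliminaries and two distances between hierarchical clusterings}
\paragraph{The loss}
A {\em tree} is a rooted binary tree with leaves $[n]$, $n\ge3$. A {\em cluster} is the set of leaves below a node. Let $u_T(i,j)$ be the size of the cluster at the lowest common ancestor $\lca(i,j)$ in $T$. The data are a symmetric matrix $S$ of similarities, scaled to lie in $[0,1]$, and
\[
\loss(S,T)=\sum_{i<j}S_{ij}\,u_T(i,j).
\]
Inputs are rational, and $\poly(n)$ includes a polynomial in their bit length. All algorithms are deterministic.

A triple $\{i,j,k\}$ has {\em shape} $ij|k$ in $T$ if some cluster contains $i,j$ but not $k$. Each triple $\tau$ has exactly one shape $T|\tau$, and the shapes determine the tree. The shape of $\{i,j,k\}$ records which of the three branches at $\lca(j,k)$ contains $i$. Hence:
\begin{itemize}
\item[($*$)] Replacing $i$ by $i'$ preserves the shape of $\{i,j,k\}$ unless $\lca(j,k)$ is on the path from $i$ to $i'$.
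\end{itemize}
A {\em score} is a function $F(T)=\sum_\tau f_\tau(T|\tau)$ with all $f_\tau$ valued in $[0,1]$. Since
\begin{equation}\label{eq:u}
u_T(i,j)=n-\#\{k:\ ij|k\text{ in }T\},
\end{equation}
the loss is a constant minus the score $F_0$ defined by $f_{\{i,j,k\}}(ij|k)=S_{ij}$; compare \citet{wang}. By \eqref{eq:u}, the sum $\sum_{i<j}u_T(i,j)$ is the same for all trees.

\paragraph{The Matrix Hamming and triplet distances}
Represent a tree $X$ by $x_{ij}^t=1$ if $u_X(i,j)>t$ and $x_{ij}^t=0$ otherwise, for $1\le t<n$.\footnote{Levels are indexed by cluster size, as in \citet{roy}. This is the convention under which the loss formula and the LP constraints of \citet{meila20} hold. We count each unordered pair once.} The Matrix Hamming distance of \citet{meila20} is
\[
d_H(X,Y)=\sum_{i<j}\sum_t|x_{ij}^t-y_{ij}^t|=\sum_{i<j}|u_X(i,j)-u_Y(i,j)|.
\]
The triplet distance $d_3(X,Y)$ is the number of triples whose shapes differ. Every score satisfies $|F(X)-F(Y)|\le d_3(X,Y)$. The following is a tree version of the inequality of \citet{diaconis} for permutations, and adapts their charging argument.

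\begin{prop}\label{prop:dist}
$d_3(X,Y)\le d_H(X,Y)\le2d_3(X,Y)<n^3/3$.
\end{prop}
\begin{proof}
A differing triple changes two of the counts in \eqref{eq:u} by one, which gives the upper bounds. For the lower bound, name the points of a differing triple so that it is $ij|k$ in $X$ and $ik|j$ in $Y$.

If $u_X(i,k)\le u_Y(i,j)$, charge it to $\{i,j\}$. Then $k$ is outside the smallest cluster of $X$ containing $i,j$, but inside such a cluster of size at most $u_Y(i,j)$. These clusters are nested, so $\{i,j\}$ receives at most $(u_Y(i,j)-u_X(i,j))_+$ such charges. Otherwise charge the triple to $\{i,k\}$. By symmetry, this pair receives at most $(u_X(i,k)-u_Y(i,k))_+$ charges of the second kind. Now sum over pairs.
\end{proof}

\paragraph{Rivals}
Fix $X$ and write $\Delta(Y)=\loss(S,Y)-\loss(S,X)$. Call $Z$ an {\em $\eta$-rival} of $X$ if $\Delta(Z)\le\frac\eta2d_H(X,Z)$.

\begin{prop}\label{prop:perturb}
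$Z$ is an $\eta$-rival of $X$ if and only if $\loss(S',Z)\le\loss(S',X)$ for some $S'$ with $S_{ij}\le S'_{ij}\le S_{ij}+\eta$ for all $i,j$.
\end{prop}
\begin{proof}
The most favorable $S'$ adds $\eta$ exactly where $u_Z<u_X$. The entries of $u_Z-u_X$ sum to zero, so this lowers $\Delta(Z)$ by $\frac\eta2d_H(X,Z)$.
\end{proof}

\section{Tight solutions of the Sublevel Set problem}\label{sec:ss}
Define
\[
(SS)\qquad R_\eta(X)=\max\{d_H(X,Z):\ Z\text{ is an $\eta$-rival of }X\}.
\]
Then $R_0(X)$ is the smallest valid OI. By Proposition~\ref{prop:perturb}, $R_\eta(X)$ is the smallest OI that stays valid when each similarity may increase by up to $\eta$.

The OI of \citet{meila20} is $\epsilon_{LP}=2\max_y\sum_{i<j}\sum_tx_{ij}^t(1-y_{ij}^t)$. Here each $y^t$ is a semimetric with values in $[0,1]$, $y^t\ge y^{t+1}$, the loss of $y$ is at most that of $x$, and $\sum_{j\in U}y_{ij}^t\ge|U|-t$ whenever $i\in U\subseteq[n]$.

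\begin{prop}\label{prop:lp}
If the top split of $X$ has sides of sizes $a\ge b$, then $\epsilon_{LP}\ge ab(b-1)$ for every $S$.
\end{prop}
\begin{proof}
For $t\ge a$, $x^t$ is the indicator of the top split. Put $y^t=\frac{n-t}{b}x^t$ for $t\ge a$, and $y^t=x^t$ otherwise. These are nonincreasing semimetrics, and $y\le x$ gives the loss constraint. For $t\ge a$, each row of $y^t$ sums to at least $n-t$, so $\sum_{j\in U}(1-y^t_{ij})\le t$ for all $U$. Thus $y$ is feasible, with value $2ab\sum_{t=a}^{n-1}(t-a)/b=ab(b-1)$.
\end{proof}

\begin{theorem}[Tight Stability Theorem]\label{thm:main}
Given any $S$, any tree $X$ and $\eta\in(0,1]$, one can compute in time $2^{2^{O(1/\eta)}}\poly(n)$ a number $\epsilon$ and a tree $Z$ such that
\begin{enumerate}
\item every tree $Y$ with $\loss(S,Y)\le\loss(S,X)$ has $d_H(X,Y)\le\epsilon$;
\item $Z$ is an $\eta$-rival of $X$, and $\epsilon\le(1+\eta)d_H(X,Z)$.
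\end{enumerate}
In particular, $R_0(X)\le\epsilon\le(1+\eta)R_\eta(X)$.
\end{theorem}
Both statements also hold for $\min(\epsilon,\epsilon_{LP})$, so the new OI can be taken never to exceed the old one.

\begin{theorem}[Stability at fine resolution]\label{thm:fine}
Given any $S$, any tree $X_0$ and $\eta\in(0,1]$, one can compute in time $2^{\poly(1/\eta)}\poly(n)$ a tree $X$, which equals $X_0$ or has strictly smaller loss, and an $\eta$-rival $Z$ of $X$, such that every tree $Y$ satisfies
\begin{equation}\label{eq:fine}
d_3(X,Y)\le(1+\eta)\,d_3(X,Z)+\frac3\eta\big(\loss(S,Y)-\loss(S,X)\big)_+.
\end{equation}
Hence $\epsilon=2(1+\eta)d_3(X,Z)$ satisfies $R_0(X)\le\epsilon\le2(1+\eta)R_\eta(X)$. If some tree $X^*$ has $R_\eta(X^*)=0$, then $X=X^*$ and $\epsilon=0$, whatever $X_0$ is.
\end{theorem}

\paragraph{An example}
Let $X$ be the complete binary tree, let $1\le k\le\log_2n$, and put $S_{ij}=\min\{\operatorname{depth}(\lca(i,j)),k\}/k$, the root having depth $0$. Proposition~\ref{prop:lp} gives $\epsilon_{LP}\ge n^3/8-n^2/4$.

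At most $4^{-k}n^3/6$ triples lie inside clusters of depth $k$. Changing these costs nothing, and changing any other triple costs at least $1/k$. For $\eta=1/(2k)$, a rival has $\Delta\le d_3/(2k)$, and therefore $d_3\le4^{-k}n^3/3$. So Theorem~\ref{thm:main} returns $\epsilon\le4^{-k}n^3$, in polynomial time for each fixed $k$. For $k=\log_2n$ no triple is free to change, and Theorem~\ref{thm:fine} returns $\epsilon=0$ in time $2^{\poly(\log n)}$.

\paragraph{The dependence on $\eta$}
Each of the two algorithms either certifies $R_0=0$ for its input tree or exhibits an $\eta$-rival different from that tree. Even this task is hard for small $\eta$.

\begin{prop}\label{prop:hard}
The task cannot be performed in time $\poly(n,1/\eta)$ unless P\,=\,NP, nor in time $2^{(1/\eta)^{o(1)}}\poly(n)$ unless the Exponential Time Hypothesis fails.
\end{prop}
\begin{proof}
Minimizing the loss is NP-hard for integer similarities $0\le A_{ij}\le B$ with $B$ polynomial in $n$ \citep[Section 4]{dasgupta}. Given such an $A$ and a tree $X$, put $M=n^4B+n$, $S_{ij}=(n^4A_{ij}+n-u_X(i,j))/M$ and $\eta=1/(Mn^3)$. For $Z\ne X$,
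\[
M\Delta(Z)=n^4\big(\loss(A,Z)-\loss(A,X)\big)+r,\qquad1\le r<n^4,
\]
because each differing triple adds between $1$ and $n$ to $r$. So $R_0(X)=0$ implies that $X$ is optimal for $A$. A rival $Z\ne X$ has $M\Delta(Z)<1$, hence $\loss(A,Z)<\loss(A,X)$. Repeating with $Z$ in place of $X$, we reach an optimum after at most $Bn^3$ calls, each with $1/\eta$ polynomial in $n$.
\end{proof}

\section{Short lists of trees and the proof of Theorem~\ref{thm:main}}
\paragraph{Windows}
Fix a tree $T$. For an internal node $v$, let $C_v$ be its cluster, and let $A_v,B_v$ be the clusters of its children, named so that $|A_v|\ge|B_v|$. The {\em heavy path} from a cluster repeatedly passes from $C_v$ to $A_v$. A {\em window} is a pair $(C,H)$ of clusters with $H$ on the heavy path from $C$, possibly $H=C$. It is the {\em full window} of $C$ if $H$ is a leaf. We write
\[
P=C\setminus H,\qquad m=|P|,\qquad N=|C|.
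\]
The {\em units} of the window are the single points of $P$ and the set $H$. A {\em rearrangement} replaces the part of $T$ between $C$ and $H$ by any binary tree on the units. It can change only the {\em active} triples, which are those inside $C$ with at most one point in $H$. Every tree is a rearrangement of the full window of $[n]$.

\paragraph{Listing rearrangements}
The next two lemmas are versions of known tools, namely the tree sketches of \citet{jiang} and \citet{vainstein} and the cut decomposition of \citet{frieze}. We prove them in the form we need.

\begin{lemma}\label{lem:sketch}
Let $1/m\le\rho\le1$ and $q=\lceil6/\rho\rceil$. Every rearrangement $Y$ has a {\em sketch} $(\sigma,\Theta)$. Here $\sigma:P\to[q]$ is a labelling with classes of size at most $2\rho m$, the points of $H$ get label $0$, and $\Theta$ is a tree on $\{0,\dots,q\}$. An active triple with three distinct labels has the same shape in $Y$ as its labels have in $\Theta$.
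\end{lemma}
\begin{proof}
In the tree on the units, mark each node whose subtree contains $H$ or more than $\rho m$ points of $P$. Besides $H$ there are at most $1/\rho$ lowest marked nodes. Make each of their child subtrees a class. The marked nodes with exactly one marked child form at most $2/\rho+1$ maximal paths. Along each path, merge consecutive unmarked side subtrees, closing a class when it exceeds $\rho m$ points or the path ends. This gives at most $5/\rho+1\le q$ classes in all.

An internal node on the path between two points of a class has a child lying entirely in that class. So it is not the $\lca$ of two points outside the class. By ($*$), we may take for $\Theta$ the restriction of $Y$ to one point per label, with unused labels attached anywhere.
\end{proof}

A {\em box} is a set $U_1\times U_2\times U_3\subseteq P^3$.

\begin{lemma}\label{lem:reg}
Let $G:P^3\to[-1,1]$, $\zeta\in(0,1]$ and $m\ge J=\lceil144/\zeta^2\rceil$. In time $2^{O(J)}\poly(m)$ one can write $G$ as a sum of at most $4/\zeta^2$ box indicators with coefficients $\pm\zeta/2$, plus a remainder $E$ whose sum over any box is at most $\zeta m^3$ in absolute value.
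\end{lemma}
\begin{proof}
Start with $E=G$. Given a box whose sum has absolute value at least $\zeta m^3/2$, subtract $\pm\zeta/2$ on it. This lowers $\sum E^2\le m^3$ by at least $\zeta^2m^3/4$. It remains to find such a box whenever some $U_1\times U_2\times U_3$ has sum above $\zeta m^3$; negative sums are symmetric.

Embed $P$ in $\mathbb F_p$ for a prime $p\in[m,2m]$, and extend $E$ by zero. For uniform $a,b\in\mathbb F_p^2$, the points $z_r=a+rb$, $1\le r\le J$, are uniform and pairwise independent. The variable
\[
\hat g(i)=\frac{p^2}{J}\sum_rE(i,z_r)\,\mathbf 1[z_r\in U_2\times U_3]
\]
has mean $g(i)=\sum_{z\in U_2\times U_3}E(i,z)$ and variance at most $\frac{p^2}J\sum_zE(i,z)^2$. By Cauchy--Schwarz, some $a,b$ give $\sum_i|\hat g(i)-g(i)|\le pm^2/\sqrt J\le\zeta m^3/6$. Replacing $U_1$ by $\{i:\hat g(i)>0\}$ then loses at most $\zeta m^3/6$. This set is among the $p^42^J$ candidates obtained by trying all $a,b$ and all values of the indicators. Replace $U_2$ and then $U_3$ in the same way. Thus some triple of candidates gives the required box.
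\end{proof}

\begin{prop}\label{prop:list}
Given a window of $T$, a score $F$ and $\delta\in(0,1]$, one can compute in time $2^{\poly(1/\delta)}\poly(n)$ a list of rearrangements with the following property. For every rearrangement $Y$, some $Y^\circ$ in the list has $|F(Y^\circ)-F(Y)|\le\delta m^2N$. For the full window of $[n]$, the same $Y^\circ$ has $|d_H(T,Y^\circ)-d_H(T,Y)|\le\delta n^3$.
\end{prop}
\begin{proof}
We obtain the bounds with $O(\rho)$ in place of $\delta$, with absolute constants, and then take $\rho$ to be a small multiple of $\delta$. Put $q=\lceil6/\rho\rceil$, $\zeta=\rho/q^3$ and $\xi=\zeta^2$. We may assume that $m$ exceeds a suitable polynomial in $1/\rho$, since otherwise we can list all rearrangements.

Apply Lemma~\ref{lem:reg} to three arrays. Their entries at $(i,j,k)$ are, respectively, $f_{\{i,j,k\}}(ij|k)$, the average of $f_{\{i,j,h\}}(ij|h)$ over $h\in H$, and the average of $f_{\{i,j,h\}}(ih|j)$ over $h\in H$. Undefined entries are zero. Let $\mathcal U$ consist of $P$, the sides of the resulting boxes, and the classes of a sketch $(\sigma_T,\Theta_T)$ of $T$. The {\em profile} of a labelling $\sigma$ is the vector of the $q|\mathcal U|=\poly(1/\rho)$ counts $|\sigma^{-1}(a)\cap U|$, for $a\in[q]$ and $U\in\mathcal U$.

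For each target vector whose entries are multiples of $\xi m$ in $[0,m]$, consider the polytope of fractional labellings with profile within $\xi m$ of the target. If it is nonempty, compute a vertex. A vertex has at most $m+q|\mathcal U|$ nonzero coordinates, hence at most $q|\mathcal U|\le\xi m$ fractionally labelled points. Round these arbitrarily to obtain $\sigma^\circ$. For every $\Theta$, list the rearrangement obtained by substituting an arbitrary tree on each class of $\sigma^\circ$ for its label, deleting unused labels.

Let $Y$ have sketch $(\sigma,\Theta)$. Some listed $Y^\circ$ comes from the same $\Theta$ and from a $\sigma^\circ$ whose profile is within $3\xi m$ of that of $\sigma$. Under either labelling, $O(\rho m^2N)$ active triples have a repeated label. The other active triples contribute to $F$ a combination of at most $3q^3$ box sums of the arrays. The sides of these boxes are classes or $P$, and the coefficients are at most $N/m$ and do not depend on the labelling. Passing from $\sigma$ to $\sigma^\circ$ changes each box sum by at most
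\[
2\zeta m^3+\frac4{\zeta^2}\cdot\frac\zeta2\cdot9\xi m^3=20\zeta m^3.
\]
So $F$ changes by $O(\rho m^2N)$.

Now take the full window of $[n]$. If $i,j\in P$ have labels $a\ne b$, then by \eqref{eq:u}, $u_Y(i,j)$ is within $O(\rho n)$ of $n-\sum_{c:\,ab|c\text{ in }\Theta}|\sigma^{-1}(c)|$. The same holds for $Y^\circ$ and $T$ with their own labels. Group the pairs by their labels under $\sigma$ and $\sigma_T$. Up to $O(\rho n^3)$, $d_H(T,Y)$ is then a sum of at most $q^4$ terms. Each is a product of two profile entries and the absolute difference of two such expressions. Passing to $\sigma^\circ$ changes each term by $O(q\xi n^3)$, and $q^5\xi\le\rho$.
\end{proof}

\paragraph{Every tree has a distant rival}
The next result lets us turn additive errors into relative ones. It also shows that $R_\eta=o(n^3)$ requires $\eta\to0$, which is the reason for Theorem~\ref{thm:fine}.

\begin{prop}\label{prop:rival}
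Let $L=\lceil4/\eta\rceil$, $g=(\eta/100)^2$ and $\kappa=g^227^{-L}$. If $n\ge3^{L+1}$, then for any $S$ and $X$ one can find in polynomial time an $\eta$-rival $Z_0$ with $d_H(X,Z_0)\ge\kappa n^3$.
\end{prop}
\begin{proof}
Let $H_0=[n]$. For $1\le a\le L+1$, let $H_a$ be the first cluster on the heavy path of $X$ from the root with $|H_a|\le(1-g)|H_{a-1}|$. Then $|H_a|\ge|H_{a-1}|/3$. The set $P_a=H_{a-1}\setminus H_a$ consists of the sibling $B_a$ of $H_a$ and fewer than $g|H_{a-1}|$ other points. Write $\bar S(U,U')$ for the average of $S$ over $U\times U'$, and let $s_a=\bar S(P_a,H_a)\in[0,1]$. Choose $a\le L$ with $s_{a+1}-s_a\le1/L$.

Put $P=P_a$, $Q=P_{a+1}$, $H=H_{a+1}$, $N=|H_{a-1}|$ and $V=|P||Q||H|$. We have $|H|\ge N/9$ and $V\ge g^2N^3/27\ge\kappa n^3$. Detach the stretch of the heavy path that carries $P$, together with its side subtrees. Reinsert it in the edge above $H$ (move 1) or in the edge above $B_{a+1}$ (move 2).

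Both moves change all $V$ triples with $i\in P$, $j\in Q$, $k\in H$. Their shape $jk|i$ becomes $ik|j$, except that move 2 gives $ij|k$ when $j\in B_{a+1}$. Any other changed triple has type $PPQ$, $PQQ$ or, for move 2 only, $PPH$. It cannot have two points in $B_a$ or two in $B_{a+1}$, since these remain clusters. So each of the first two types has at most $gN|P||Q|\le9gV$ changed triples. If $|Q|\ge\sqrt gN$, the third type has at most $gN|P||H|\le\sqrt gV$, and the same bound counts the triples $i,j,k$ above with $j\notin B_{a+1}$. Therefore
\begin{align*}
\Delta&\le V\big(s_{a+1}-\bar S(P,H)+18g\big)&&\text{for move 1},\\
\Delta&\le V\big(s_{a+1}-\bar S(P,Q)+18g+2\sqrt g\big)&&\text{for move 2, if }|Q|\ge\sqrt gN.
\end{align*}
Now $s_a$ is a convex combination of $\bar S(P,Q)$ and $\bar S(P,H)$, with weight $|Q|/|H_a|$ on the first. If $|Q|\ge\sqrt gN$, take the move with the larger of these averages. Otherwise that weight is at most $3\sqrt g$, so $\bar S(P,H)\ge s_a-3\sqrt g$, and we take move 1. In both cases $\Delta\le V(1/L+21\sqrt g)\le\eta V/2$, while $d_H\ge d_3\ge V$.
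\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n<3^{L+1}$, compute $R_0(X)$ and a maximizer by enumeration. Otherwise proceed as follows.
\begin{enumerate}
\item Compute $Z_0$ by Proposition~\ref{prop:rival}.
\item Compute the list of Proposition~\ref{prop:list} for the full window of $[n]$ in $X$, with score $F_0$ and $\delta=\eta\kappa/2$.
\item Among $Z_0$ and the listed $\eta$-rivals, let $Z$ be farthest from $X$ in $d_H$.
\item Output $Z$ and $\epsilon=d_H(X,Z)+\delta n^3$.
\end{enumerate}
Since $d_H(X,Z)\ge\kappa n^3$, we have $\epsilon\le(1+\eta)d_H(X,Z)$. Suppose $\Delta(Y)\le0$. Then $\Delta(Y^\circ)\le\frac\eta2\kappa n^3$, so either $Y^\circ$ is an $\eta$-rival or $d_H(X,Y^\circ)<\kappa n^3$. In both cases $d_H(X,Y^\circ)\le d_H(X,Z)$, and hence $d_H(X,Y)\le\epsilon$. The time bound follows from $1/\delta=2^{O(1/\eta)}$.
\end{proof}

\section{Local optimality and the proof of Theorem~\ref{thm:fine}}
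A {\em regraft} removes the subtree of one cluster and reattaches it on an edge of the remaining tree, or above its root. Call $T$ {\em $\alpha$-locally optimal} for a score $F$ if no regraft increases $F$ by more than $\alpha$, and no rearrangement of a window increases $F$ by more than $\alpha m^2N$.

Such a tree can be reached from any start in time $2^{\poly(1/\alpha)}\poly(n)$. Examine all regrafts and, for each of the $O(n^2)$ windows, the list of Proposition~\ref{prop:list} with $\delta=\alpha/2$. Move whenever the gain exceeds $\alpha/2$, and repeat. There are at most $2n^3/\alpha$ moves, and the last tree is $\alpha$-locally optimal.

\begin{prop}\label{prop:local}
Let $\gamma\in(0,1]$ and $\alpha=10^{-12}\gamma^5$. If $T$ is $\alpha$-locally optimal for $F$, then $F(Y)-F(T)\le\gamma\,d_3(T,Y)$ for every tree $Y$.
\end{prop}

The proof uses three lemmas. In each, $Y$ is a rearrangement of a window $(C,H)$ of $T$. Let $\mathcal D$ be the set of triples on which $T$ and $Y$ differ, let $D=|\mathcal D|$, and let $D_i$ count those containing $i$.

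A node $v$ {\em decides} a triple $\tau$ if $\tau$ has at least two points in $C_v$ and lies in neither $A_v$ nor $B_v$. The shape of $\tau$ is then determined by the branches at $v$ that contain its points. Let $\ell(\tau)$ be the number of pairs whose $\lca$ in $T$ decides $\tau$, and let $\partial_v$ be the number of triples in $\mathcal D$ decided by the node $v$ of $T$. Counting in two ways gives
\begin{equation}\label{eq:count}
\sum_v|A_v||B_v|\,\partial_v=\sum_{\tau\in\mathcal D}\ell(\tau).
\end{equation}

\begin{lemma}\label{lem:span}
If $\tau\in\mathcal D$, then $\ell(\tau)\le\sum_{i\in\tau}D_i$.
\end{lemma}
\begin{proof}
Suppose that $\lca(j,k)$ decides $\tau$ in $T$. In either tree, name the branches at $\lca(j,k)$ as that of $j$, that of $k$, and the outside. If each point of $\tau$ had the same branch in both trees, $\tau$ would have the same shape. So some $i\in\tau$ changes branch, which means that $i\notin\{j,k\}$ and $\{i,j,k\}\in\mathcal D$.
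\end{proof}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $m\ge2$, let $U$ be a unit, and put $e=8\sqrt{DN}$. Regrafting $U$ in $T$ gives a rearrangement $T'$ that differs from $Y$ on at most $e|U|$ of the triples meeting $U$. Likewise, regrafting $U$ in $Y$ gives a rearrangement $Y'$ that differs from $T$ on at most $e|U|$ of them.
\end{lemma}
\begin{proof}
Both $T$ and $Y$ are trees on the same units, so by symmetry we treat $T'$ only. Let $T^-$ be the tree induced by $T$ on the other units, with an extra edge above its root. Consider the pairs $p$ of points of $C\setminus U$ that lie in different units. Let $E_p$ be the set of edges of $T^-$ where attaching $U$ gives the triples $p\cup\{i\}$, $i\in U$, their shape in $Y$. This set is one of the three branches at $\lca(p)$. We need an edge that belongs to all but $e$ of the sets $E_p$.

Suppose that $p\cup p'$ contains no triple of $\mathcal D$. Then $T$ and $Y$ induce the same tree on the units meeting $p\cup p'$. In $Y$, the unit $U$ attaches to an edge of this tree, or above its root. That position corresponds to a nonempty path of $T^-$, which lies in $E_p\cap E_{p'}$.

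A given triple lies in $p\cup p'$ for at most $3N$ choices of $\{p,p'\}$, since one pair is inside the triple and the other contains its third point. So, with $c=\sqrt{3DN}$, there are at most $c^2$ choices of $\{p,p'\}$ for which $E_p\cap E_{p'}=\emptyset$.

Deleting an edge of $T^-$ leaves two components, and one of them contains at most $c$ of the sets $E_p$ entirely. Direct the edge away from such a component. For an edge with an end of degree one, direct it away from that end. The directed tree has a sink $v$, which has degree three.

At most $3c$ of the sets contain no edge at $v$. Each of the others contains all three edges at $v$ or exactly one. Let $c_1\ge c_2\ge c_3$ count those containing only the first, second or third edge. These sets are the three branches at $v$, so $(c_2+c_3)^2\le2c_1(c_2+c_3)\le2c^2$. The first edge is therefore missed by at most $(3+\sqrt2)c\le e$ sets.
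\end{proof}

\begin{lemma}[Cutting]\label{lem:cut}
Let $v$ be on the heavy path from $C$, strictly above $H$, with $|C_v|\ge N/3$. There is a tree $Y^v$ with $d_3(Y,Y^v)\le3\partial_v$ that is obtained from $T$ by rearranging the windows $(C,C_v)$ and $(A_v,H)$ and the full window of $B_v$.
\end{lemma}
\begin{proof}
Choose $k\in C_v$ uniformly. Restrict $Y$ to $([n]\setminus C_v)\cup\{k\}$, and replace the leaf $k$ by a node whose two subtrees are the restrictions of $Y$ to $A_v$ and to $B_v$. This tree has the stated form. The triples decided by $v$ take their shape in $T$, so exactly $\partial_v$ of them change from $Y$. Triples inside $A_v$, inside $B_v$ or disjoint from $C_v$ do not change.

There remain the triples $\{i,j,k'\}$ with $k'\in C_v$ and $i,j\notin C_v$. Such a triple takes the shape of $\{i,j,k\}$ in $Y$. By ($*$), it changes only if $i$ and $j$ both lie in the smallest cluster of $Y$ containing $k,k'$. Let $o_{kk'}$ be the number of points of that cluster outside $C_v$. The cluster lies in $C$, so $o_{kk'}\le2|C_v|$. Each of these points forms with $k,k'$ a triple of $\mathcal D$ decided by $v$, so $\sum_{k<k'}o_{kk'}\le\partial_v$. The expected number of changes of this last kind is thus at most
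\[
\frac2{|C_v|}\sum_{k<k'}\binom{o_{kk'}}2\le2\partial_v.
\]
Take a $k$ that does no worse than the expectation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $\varphi(x)=\max\{\gamma-216x,\gamma/2\}$. For a window put $w=mN$. We claim that every rearrangement $Y$ satisfies
\begin{equation}\label{eq:pot}
F(Y)-F(T)\le\Phi(Y):=\sum_{\tau\in\mathcal D}\varphi\big(\ell(\tau)/w\big).
\end{equation}
Since $\varphi\le\gamma$, the full window of $[n]$ then gives the proposition. We use induction on $w$ and, for a fixed window, on $D$. The case $D=0$, which includes $m\le1$, is trivial. Let $\beta=10^{-11}\gamma^4$.

\medskip\noindent{\em Case 1: $D\ge\beta m^2N$.} Local optimality gives $F(Y)-F(T)\le\alpha D/\beta\le\gamma D/2\le\Phi(Y)$.

\medskip\noindent{\em Case 2: $D<\beta m^2N$, and $D_i>\gamma w/2000$ for some $i$.} Apply Lemma~\ref{lem:exchange} to the unit $U$ containing $i$. We have $e\le8\sqrt\beta\,w$, so $3e\le\gamma D_i/4$. Also $\alpha\le\gamma D_i/4$. The two regrafts change only triples meeting $U$. Comparing their contributions to $F$ gives
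\[
F(Y)-F(Y')\le F(T')-F(T)+2e|U|\le\alpha+2e|U|.
\]
Among the triples meeting $U$, exactly $|U|D_i$ differ between $T$ and $Y$, and at most $e|U|$ differ between $T$ and $Y'$. Hence $d_3(T,Y')<D$ and $\Phi(Y')\le\Phi(Y)-\frac\gamma2|U|D_i+e|U|$. By induction,
\[
F(Y)-F(T)\le\Phi(Y)-\tfrac\gamma2|U|D_i+\alpha+3e|U|\le\Phi(Y).
\]

\noindent{\em Case 3: $D_i\le\gamma w/2000$ for all $i$.} Put $x_\tau=\ell(\tau)/w$. By Lemma~\ref{lem:span}, $x_\tau\le\gamma/648$ for $\tau\in\mathcal D$, and so
\begin{equation}\label{eq:slack}
\varphi(3x_\tau/2)+108x_\tau=\varphi(x_\tau).
\end{equation}
Draw $\theta$ uniformly from $(|H|+m/3,\,|H|+2m/3)$. Let $v$ be the node on the heavy path from $C$ with $|A_v|<\theta\le|C_v|$. Then $|C_v|\ge N/3$ and $|A_v|\ge N/6$. Each possible $v$ has probability at most $3|B_v|/m\le18|A_v||B_v|/w$. By \eqref{eq:count}, we can fix an outcome with $\partial_v\le18\sum_{\tau\in\mathcal D}x_\tau$.

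Apply Lemma~\ref{lem:cut}. In its first two windows the parameter $m$ drops to at most $2m/3$, and the third has $|B_v|\le\min\{m,N/2\}$. So in all three the parameter $w$ drops to at most $2w/3$. Their sets of active triples are disjoint, so their effects on $F$ add up. By induction and the monotonicity of $\varphi$, $F(Y^v)-F(T)$ is at most the sum of $\varphi(3x_\tau/2)$ over the triples where $Y^v$ differs from $T$. At most $3\partial_v$ of these are outside $\mathcal D$. Also $F(Y)\le F(Y^v)+3\partial_v$. Using \eqref{eq:slack},
\[
F(Y)-F(T)\le\sum_{\tau\in\mathcal D}\varphi(3x_\tau/2)+6\partial_v\le\Phi(Y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fine}]
Put $\lambda=\eta/2$, $\gamma=\eta^2/20$ and $\alpha=10^{-12}\gamma^5$.
\begin{enumerate}
\item Starting from $X_0$, find an $\alpha$-locally optimal tree $X$ for $F_0$.
\item Starting from $X$, find an $\alpha$-locally optimal tree $Z$ for the score $F_1(Y)=\frac12\big(F_0(Y)+\lambda d_3(X,Y)\big)$.
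\item Output $X$, $Z$ and $\epsilon=2(1+\eta)r$, where $r=d_3(X,Z)$.
\end{enumerate}
Every move in step 1 strictly lowers the loss. From $F_1(Z)\ge F_1(X)$ we get $\Delta(Z)\le\lambda r\le\frac\eta2d_H(X,Z)$, so $Z$ is an $\eta$-rival.

Proposition~\ref{prop:local} at $X$ gives $-\Delta(Z)\le\gamma r$. Applied at $Z$, it gives for every $Y$
\begin{align*}
\lambda d_3(X,Y)-\Delta(Y)&\le\lambda r-\Delta(Z)+2\gamma d_3(Z,Y)\\
&\le(\lambda+3\gamma)r+2\gamma d_3(X,Y).
\end{align*}
Since $(\lambda+3\gamma)/(\lambda-2\gamma)\le1+\eta$ and $\lambda-2\gamma\ge\eta/3$, this proves \eqref{eq:fine}. The bounds on $\epsilon$ follow from Proposition~\ref{prop:dist}.

Finally, Proposition~\ref{prop:local} at $X$ gives $\loss(S,X)-\loss(S,X^*)\le\gamma d_3(X,X^*)\le\frac\eta2d_H(X,X^*)$. So $X$ is an $\eta$-rival of $X^*$. If $R_\eta(X^*)=0$, this forces $X=X^*$, and then $Z=X$.
\end{proof}

\section{Conclusion}
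For Dasgupta's loss, the Sublevel Set problem can be solved almost exactly once a small perturbation of the data is allowed. A small OI certifies stability. A large one comes with a distant tree that fits the data nearly as well.

The guarantees are theoretical, as the constants are far too large for direct use. The perturbation is measured relative to the largest similarity. On sparse graphs the OI therefore remains valid, but its tightness says little. It remains open whether the running time of Theorem~\ref{thm:fine} can be achieved for an arbitrary tree, with the factor $1+\eta$ in $d_H$.

\end{document}
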